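\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\rf}{\mathrm{ref}}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ew}{E_{\mathrm{wide}}}
\newcommand{\Er}{E_{\mathrm{rej}}}
\newcommand{\Eb}{E_{\mathrm{bud}}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
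\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Nearly Minimax Optimal Offline-to-Online Value Adaptation\\
under Optimal-Policy Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a partly correct pretrained $Q$-function can reduce the regret of
online reinforcement learning. Li and Zhang (2026) proved that it helps if its nonzero errors
are at least $\beta$ and \emph{every} policy rarely meets an error. We first give lower bounds in
terms of these two quantities. We then give an algorithm for general function approximation
that sharpens their bound and allows either assumption to be relaxed. Given a bound on the
probability of meeting an error, one can drop the separation $\beta$ altogether, or keep it and
require only that \emph{optimal} policies rarely meet an error. If optimal policies do so with
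probability at most $\varrho$, the minimax regret of $d$-dimensional linear MDPs with horizon $H$ is
\[
\widetilde\Theta\Big(\min\Big\{H^3d^2/\beta+d\sqrt{H^3\varrho K},\ d\sqrt{H^3K}\Big\}\Big)
\]
for $K\ge H^3d^2$ episodes and $\beta$ below an absolute constant.
\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent often begins online interaction with a value function
trained offline. That function may be right in most places and wrong where the offline data
were scarce or the environment has changed. The agent does not know which places are which.

Li and Zhang~\cite{LZ} formalized this problem with two conditions on the pretrained function
$Q_\rf$. Under \emph{separability}, each entry is either exact or wrong by at least $\beta$. Under
\emph{coverage}, every policy visits a wrong entry with probability at most $\rho$ at each stage.
Their main theorem bounds the regret over $K$ episodes of length $H$ by
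\begin{equation}\label{eq:LZ}
\widetilde O\Big(\min\Big\{\frac{H^4d_\cF\log(NN_{\mathcal B})}{\beta}
+H^2\sqrt{\rho Kd_\cF\log(NN_{\mathcal B})},\ H^2\sqrt{Kd_\cF\log(NN_{\mathcal B})}\Big\}\Big).
\end{equation}
Here $d_\cF$ is a generalized eluder dimension, and $N$ and $N_{\mathcal B}$ are covering numbers of
the value class and of a class of bonuses. We know of no better bound for this problem, and of
no lower bound involving $\beta$ or $\rho$. Both conditions are fragile. One small error makes
$\beta$ small, and one error on a useless action at the initial state makes $\rho=1$. We therefore ask:
\begin{center}
\emph{Which conditions on a pretrained value function are needed,\\ and what is the best regret they allow?}
\end{center}

Let $\bar\rho\le\min\{1,H\rho\}$ be the largest probability with which a policy meets a wrong entry
during an episode. Let $\rho^\star\le\bar\rho$ be the same quantity for optimal policies, and write
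$\Gamma=\widetilde O(H^3d_\cF\log N)$. We obtain the following results.
\begin{itemize}[leftmargin=*]
\item \textbf{Lower bounds.} In linear MDPs, the terms $d\sqrt{H^3\bar\rho K}$ and, under
optimal-policy coverage, $H^3d^2/\beta$ are unavoidable (Theorem~\ref{thm:lb}).
\item \textbf{A sharper bound in the setting of~\cite{LZ}.} Knowing only $\beta$, our algorithm has
regret $O(\Gamma/\beta+\sqrt{\bar\rho\Gamma K}+\Gamma)$ (Theorem~\ref{thm:main}). This removes a
factor $H$ from the $1/\beta$ term, replaces $H\rho$ by $\bar\rho$, and removes the bonus class.
\item \textbf{Weaker conditions.} The same algorithm has a guarantee for an arbitrary $Q_\rf$
(Theorem~\ref{thm:general}). Given a bound $\varrho\ge\bar\rho$, its regret is
$\widetilde O(\sqrt{\varrho\Gamma K}+\Gamma)$ without separability. Given $\beta$ and a bound
$\varrho\ge\rho^\star$, its regret is $\widetilde O(\Gamma/\beta+\sqrt{\varrho\Gamma K}+\Gamma)$, even if
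$\rho=1$. Both bounds are minimax optimal for linear MDPs, up to logarithms, in the ranges stated in
Corollary~\ref{cor:minimax}.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Separability & Coverage & Regret\\
\midrule
Li and Zhang~\cite{LZ} & known $\beta$ & all policies, unknown & $H^4d^3/\beta+\sqrt{H^4d^3\rho K}$\\
Theorem~\ref{thm:main} & known $\beta$ & all policies, unknown & $H^3d^2/\beta+\sqrt{H^3d^2\bar\rho K}$\\
Corollary~\ref{cor:known}(a) & none & all policies, $\bar\rho\le\varrho$ & $H^3d^2+\sqrt{H^3d^2\varrho K}$\\
Corollary~\ref{cor:known}(b) & known $\beta$ & optimal policies, $\rho^\star\le\varrho$ & $H^3d^2/\beta+\sqrt{H^3d^2\varrho K}$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for linear MDPs and $\beta\le1$, without logarithms. The learner knows $\varrho$.}
\end{table}

\section{Related Works}
\noindent\textbf{Offline-to-Online RL and Value Advice.} The closest work is~\cite{LZ}. We take from it
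the problem, the notion of separability, and the idea of trusting $Q_\rf$ once a confidence interval is
narrower than $\beta$. Separability of transition kernels appeared earlier in~\cite{Qu}, and fine-tuning
under single-policy coverage was studied in~\cite{Xie}. Golowich and Moitra~\cite{GM} use $Q$-value
predictions in tabular MDPs and trade the regret under good predictions against the regret under bad
ones. Theorem~\ref{thm:general} has a tradeoff of this kind. Their bounds count misleading table
entries, whereas ours depend on the probability of meeting one. Budgets that limit the use of untrusted
actions appear, for other objectives, in~\cite{Garcelon,LLRW}.

\medskip\noindent\textbf{RL with General Function Approximation.} Without a reference, a leading regret
term of order $\sqrt{\Gamma K}$ is known from variance-weighted
regression~\cite{VOQL,He,MQL,Zhao26}. We do not claim that rate as new. Our confidence sets combine the
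Bellman-consistent version spaces of~\cite{GOLF}, elimination by a family of test functions~\cite{VOFUL},
and testing by betting~\cite{WR}. We control the variance of later targets through nested intervals,
as in~\cite{Azar,He}.

\medskip\noindent\textbf{Gap-Dependent Analysis.} Charging regret to the part of an episode after a random
stage is used in~\cite{Dann,ZZX}. For linear MDPs with minimum action gap $\Delta$, Zhang, Zheng and
Xue~\cite{ZZX} obtain the leading term $H^3d^2/\Delta$. They match it for a class of optimistic
algorithms and prove $\Omega(H^3d\log K/\Delta)$ for all algorithms. An $\Omega(d^2/\Delta)$ bound for
linear contextual bandits is given in~\cite{Quasi}. Our upper bounds assume no action gap.

\section{Preliminaries}
An episodic MDP $(\mathcal S,\mathcal A,H,P,r)$ starts at a fixed state $s_1$. At stage $h$, the pair
$z_h=(s_h,a_h)$ yields a reward $R_h\in[0,1]$ of mean $r_h(z_h)$ and a state
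$s_{h+1}\sim P_h(\cdot\mid z_h)$. All functions are measurable and maxima over actions are attained, as
they are for finite $\mathcal A$ of any size. Policies may use the history of the current episode.
The optimal values are $Q^\star_h$ and $V^\star_h$, with $V^\star_{H+1}=0$. We write
\[
\cT_hV=r_h+P_hV,\qquad \mathbb V_hV=P_hV^2-(P_hV)^2,\qquad V_f(s)=\max_af(s,a),
\]
and $\gap_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. A policy is optimal if all its actions have gap zero.
Let $\cH_h$ be the history up to and including $z_h$. Telescoping the Bellman equation gives, for every policy,
\begin{equation}\label{eq:pdl}
V_h^\star(s_h)-\E\Big[\sum_{j\ge h}R_j\Bigm|\cH_h\Big]=\E\Big[\sum_{j\ge h}\gap_j(z_j)\Bigm|\cH_h\Big].
\end{equation}
If $\pi^k$ is played in episode $k$, then $\Reg(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1)$. We take
$K\ge6$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\E[X;A]$ means $\E[X\ind_A]$.

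\medskip\noindent\textbf{RL with General Function Approximation.} The learner has classes $\cF_h$ of
functions $\mathcal S\times\mathcal A\to[0,H-h+1]$. All our upper bounds use the completeness
assumption of~\cite{LZ}.

\begin{assumption}[Bellman completeness]\label{asm:bc}
$\cT_hV\in\cF_h$ for every $h$ and every $V:\mathcal S\to[0,H-h]$.
\end{assumption}

\begin{definition}[Generalized eluder dimension~\cite{VOQL,LZ}]\label{def:dim}
\[
\dim_n(\cF_h)=\sup_{z_1,\dots,z_n}\ \sum_{i=1}^n\ \sup_{f_1,f_2\in\cF_h}
\frac{(f_1-f_2)^2(z_i)}{H^2+\sum_{l<i}(f_1-f_2)^2(z_l)},\qquad
d_\cF=1+\frac1H\sum_{h=1}^H\dim_{HK}(\cF_h).
\]
\end{definition}

Let $\kappa=1/(HK)$. Fix sup-norm $\kappa$-covers $\cG_h\subseteq\cF_h$ of size at most $N$, and let
$\cG_{H+1}=\{0\}$. For a failure probability $\delta\in(0,1)$, put
\[
L=\log(3eHN^3/\delta),\qquad \iota=\log(eHK),\qquad \Gamma=H^3d_\cF L\iota .
\]

\begin{remark}[Linear MDPs]\label{rem:lin}
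In a linear MDP~\cite{Jin}, $r_h=\langle\phi,\vartheta_h\rangle$ and $P_hV=\langle\phi,\mu_h(V)\rangle$
for known features $\phi(s,a)\in\mathbb R^d$, where $\|\phi\|_2\le1$, $\|\vartheta_h\|_2\le\sqrt d$ and
$\|\mu_h(V)\|_2\le\sqrt d\,\|V\|_\infty$. The linear functions with coefficient norm at most $H\sqrt d$ and
the required range satisfy Assumption~\ref{asm:bc}. They have $\dim_n=O(d\log(1+n))$ and
$\log N=\widetilde O(d)$; see~\cite[Appendix~B.3]{LZ}. Thus $\Gamma=\widetilde O(H^3d^2)$.
\end{remark}

\begin{remark}\label{rem:dim}
We evaluate the dimension at $n=HK$, whereas~\eqref{eq:LZ} uses $n=K$. For classes whose dimension grows
polylogarithmically in $n$, such as linear classes, this changes only logarithms. Our comparisons
with~\eqref{eq:LZ} refer to such classes. The theorems themselves need no growth condition.
\end{remark}

\section{Offline-to-Online Value Adaptation: Setup and Hardness}
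The learner receives real-valued functions $Q_{\rf,h}$. Their errors
$\varepsilon_h=Q_{\rf,h}-Q^\star_h$ are unknown.

\begin{definition}[Separability and coverage]
The reference is \emph{$\beta$-separable}~\cite{LZ} if every $|\varepsilon_h(s,a)|$ is either $0$ or at
least $\beta$. Its coverage coefficients are
\begin{gather*}
\rho=\max_h\sup_\pi\Pr\nolimits_\pi(\varepsilon_h(z_h)\ne0),\qquad
\bar\rho=\sup_\pi\Pr\nolimits_\pi(\exists h:\varepsilon_h(z_h)\ne0),\\
\rho^\star=\sup_{\pi\text{ optimal}}\Pr\nolimits_\pi(\exists h:\varepsilon_h(z_h)\ne0).
\end{gather*}
\end{definition}
The coefficient $\rho$ is that of~\cite{LZ}. Allowing history-dependent policies does not change it,
because each supremum is the optimal value of an MDP with an indicator reward. A union bound gives
$\rho^\star\le\bar\rho\le\min\{1,H\rho\}$.

\begin{theorem}[Minimax lower bounds]\label{thm:lb}
There is an absolute constant $c>0$ such that the following holds for $H\ge3$ and $d\ge28$. In each part
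there is a finite family of $d$-dimensional linear MDPs, with common features and a common reference,
that has the stated properties. The family may be known to the learner.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\varrho\in(0,1]$ and $K\ge Hd^2/\varrho$. The reference is $(H/2)$-separable,
$\rho\le\varrho/H$ and $\bar\rho\le\varrho$. Every algorithm has expected regret at least
$c\,d\sqrt{H^3\varrho K}$ on some member.
\item Let $0<\beta\le H/256$ and $K\ge Hd^2$. The reference is $\beta$-separable and $\rho^\star=0$. Every
algorithm has expected regret at least $c\min\{H^3d^2/\beta,\ d\sqrt{H^3K}\}$ on some member.
\item Let $0<\beta\le H/32$. The reference is $\beta$-separable, and it is exact on one member $M_0$. Every
algorithm has expected regret at least $cH^3d/\beta$ on $M_0$, or at least $\beta K/2$ on another member.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lb}.

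\begin{remark}
By (i) with $\varrho=1$, a stagewise error rate of $1/H$ can already make the reference useless. Parts
(ii) and (iii) give two separate reasons for a $1/\beta$ term: coverage may hold only for optimal policies,
or the coverage may be unknown. Corollary~\ref{cor:known}(a) shows that the term disappears when
neither reason applies.
\end{remark}

\section{Offline-to-Online Adaptation with an Arbitrary Reference}
\subsection{Measuring the Reliability of $Q_\rf$}
Two kinds of error are costly. The reference may misjudge all optimal actions at a state, or it may
overvalue an action by too little to be detected cheaply. We count only these.

\begin{definition}[Reliable states]\label{def:reliable}
Let $\gamma>0$ and $\tau\ge0$. A state $s$ is \emph{$(\gamma,\tau)$-reliable} at stage $h$ if
\begin{enumerate}[label=(\alph*),noitemsep]
\item some action with $\gap_h(s,a)=0$ has $|\varepsilon_h(s,a)|\le\tau$, and
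\item no action has $\tau<\varepsilon_h(s,a)\le2\gamma$.
\end{enumerate}
Let $\rho^\star_{\gamma,\tau}$ be the supremum of the probability of visiting an unreliable state during an
episode, over policies all of whose actions have gap at most $2\tau$.
\end{definition}

\begin{lemma}\label{lem:compare}
Every reference has $\rho^\star_{\gamma,0}\le\bar\rho$. If the reference is $\beta$-separable with
$\beta>2\gamma$, or if $Q_\rf\le Q^\star$, then $\rho^\star_{\gamma,0}\le\rho^\star$.
\end{lemma}
\begin{proof}
An unreliable state has an action with nonzero error. Modify a given policy so that it takes such an action
at the first unreliable state. This proves the first claim. Under either hypothesis of the second claim,
(b) holds everywhere. Every optimal action at an unreliable state then has nonzero error.
\end{proof}

\subsection{Proposed Algorithm}
The algorithm maintains confidence intervals for $Q^\star$ that are valid whatever the reference is. In each
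episode it follows the reference until a stopping stage $T$, and it acts optimistically after $T$.

\subsubsection{Confidence Sets}
For $f\in\cG_h$ and $g=(g_0,g_1,g_2)\in\cG_h^3$, define
\[
S_{f,g}=H+\big(H(g_2-g_0)-(g_1-g_0)^2\big)_++H|f-g_1|,\qquad
\psi_{f,g}=\frac{f-g_1}{12\,S_{f,g}} .
\]
One should read $g_1$ as a guess of the Bellman backup and the middle term of $S_{f,g}$ as a guess of
its variance. We try every guess, so no variance has to be estimated. A pair
$(f,f')\in\cG_h\times\cG_{h+1}$ \emph{passes} at episode $k$ if
\begin{equation}\label{eq:test}
\sum_{i\le t}\log\Big(1+\psi_{f,g}(z_h^i)\big(f(z_h^i)-R_h^i-V_{f'}(s_{h+1}^i)\big)\Big)\le L
\qquad\text{for all }g\in\cG_h^3,\ t<k .
\end{equation}
Start from $\cC^k_{H+1}=\{0\}$. Let $\cP_h^k$ be the set of passing pairs in $\cG_h\times\cC_{h+1}^k$, and let
$\cC_h^k$ be the set of their first coordinates. These sets shrink as $k$ grows. Define
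\[
\hat Q_h^k=\max_{f\in\cC_h^k}f+\kappa,\qquad \check Q_h^k=\min_{f\in\cC_h^k}f-\kappa,\qquad
w_h^k=\hat Q_h^k-\check Q_h^k .
\]

\subsubsection{Stopping Rule}
The algorithm has a resolution $\gamma\in(0,1]$ and a penalty $\lambda\in\{0,\gamma\}$. Up to and including
stage $T$, it maximizes the index
\begin{equation}\label{eq:index}
I_h^k(z)=\begin{cases}Q_{\rf,h}(z)&\text{if }|\hat Q_h^k(z)-Q_{\rf,h}(z)|\le\gamma,\\
\hat Q_h^k(z)-\lambda&\text{otherwise.}\end{cases}
\end{equation}
In the first case we call $z$ \emph{matched}. With $\lambda=\gamma$, an unmatched action is preferred to a
matched one only if it could be better by $\gamma$. This limits the cost of errors on suboptimal actions.

A matched action with a narrow interval may still lose $O(\gamma)$. After one such loss the agent may be
where no optimal policy goes, and it could lose $O(\gamma)$ at every later stage. To avoid this factor $H$,
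the algorithm selects one surviving sequence of functions, the \emph{witness}. It stops following the
reference when the witness's action gaps along the trajectory exceed a budget.

\begin{algorithm}[ht]
\caption{Value adaptation with a stopping rule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $Q_\rf$, resolution $\gamma\in(0,1]$, penalty $\lambda\in\{0,\gamma\}$, $K$, $\delta$, covers $\cG_h$.
\FOR{$k=1,\dots,K$}
\STATE Compute $\cP_h^k,\cC_h^k$ for $h=H,\dots,1$. If $\cC_1^k=\varnothing$, play this episode arbitrarily
and skip to the next.
\STATE Choose a witness $f_1,\dots,f_{H+1}$ with $(f_h,f_{h+1})\in\cP_h^k$ for all $h$. Set $T\leftarrow H+1$.
\FOR{$h=1,\dots,H$}
\IF{$T=H+1$}
\STATE $a_h^k\leftarrow\argmax_aI_h^k(s_h^k,a)$ and $X_h\leftarrow V_{f_h}(s_h^k)-f_h(z_h^k)$.
\STATE Set $T\leftarrow h$ if $z_h^k$ is unmatched, or $w_h^k(z_h^k)>\gamma$, or $\sum_{j<h}X_j>7\iota\gamma$.
\ELSE
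\STATE $a_h^k\leftarrow\argmax_a\hat Q_h^k(s_h^k,a)$.
\ENDIF
\STATE Play $a_h^k$ and observe $R_h^k,s_{h+1}^k$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
Both theorems in this section are proved in Appendix~\ref{app:ub}.

\subsection{Separable References with Unknown Coverage}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:bc} hold and let $Q_\rf$ be $\beta$-separable. Run Algorithm~\ref{alg} with
$\lambda=0$ and $\gamma=\min\{1,\beta/4\}$. With probability at least $1-\delta$,
\[
\Reg(K)\lesssim\min\Big\{\frac\Gamma\beta+\sqrt{\bar\rho\,\Gamma K},\ \sqrt{\iota\Gamma K}\Big\}+\Gamma .
\]
If the algorithm is instead given $\tilde Q_\rf$ with $\|\tilde Q_\rf-Q_\rf\|_\infty\le\tau$, for an unknown
$\tau\ge0$, the bound holds with an additional term $\iota HK\tau$.
\end{theorem}

\begin{remark}
Since $\beta\le H$ in~\cite{LZ}, the sum $\Gamma/\beta+\Gamma$ is never larger in order than the first term
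of~\eqref{eq:LZ}. For $\beta\le1$ it is smaller by at least a factor $H$. The square-root term has
$\bar\rho\le\min\{1,H\rho\}$ in place of $H\rho$. The additive $\Gamma$ also costs nothing against the second
branch of~\eqref{eq:LZ}, because $\Reg(K)\le HK$ and $\min\{\Gamma,HK\}\le\sqrt{H\Gamma K}$. In linear MDPs,
removing $N_{\mathcal B}$ turns $d^3$ into $d^2$. The $\tau$ term agrees with that of~\cite{LZ} up to a logarithm.
\end{remark}

\begin{remark}
The uniform mixture of $\pi^1,\dots,\pi^K$ has suboptimality $\Reg(K)/K$. In a linear MDP with $\beta\le1$, it is
therefore $\epsilon$-optimal after
$\widetilde O\big(H^3d^2\min\{1/(\beta\epsilon)+\bar\rho/\epsilon^2,\ 1/\epsilon^2\}\big)$ episodes, for $\epsilon\le1$.
\end{remark}

\subsection{Arbitrary References and Optimal-Policy Coverage}
\begin{theorem}\label{thm:general}
Let Assumption~\ref{asm:bc} hold and let $Q_\rf$ be arbitrary. Run Algorithm~\ref{alg} with
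$\lambda=\gamma\in(0,1]$. With probability at least $1-\delta$, for all $\tau\ge0$,
\[
\Reg(K)\lesssim\frac\Gamma\gamma+\iota K\big(\gamma\,\rho^\star_{\gamma,\tau}+H\tau\big).
\]
\end{theorem}

\begin{corollary}\label{cor:known}
Let Assumption~\ref{asm:bc} hold and let $\varrho\in[0,1]$ be known. For a suitable $\lambda=\gamma$, the
following bounds hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (No separability.) If $\bar\rho\le\varrho$, or if $Q_\rf\le Q^\star$ and $\rho^\star\le\varrho$, then
\[\Reg(K)\lesssim\iota\sqrt{\varrho\Gamma K}+\Gamma .\]
\item (Optimal-policy coverage.) If $Q_\rf$ is $\beta$-separable for a known $\beta$ and $\rho^\star\le\varrho$, then
\[\Reg(K)\lesssim\min\big\{\Gamma/\beta+\iota\sqrt{\varrho\Gamma K},\ \iota\sqrt{\Gamma K}\big\}+\Gamma .\]
\end{enumerate}
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:general} with $\tau=0$ and Lemma~\ref{lem:compare}. For (a), take
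$\gamma=\min\{1,\sqrt{\Gamma/(\varrho K)}\}$, reading $1/0=\infty$. For (b), suppose first that
$\beta/4\ge\sqrt{\Gamma/K}$. Then $\gamma=\min\{1,\beta/4,\sqrt{\Gamma/(\varrho K)}\}$ gives the first branch,
which is at most a constant times the second. Otherwise take $\gamma=\min\{1,\sqrt{\Gamma/K}\}$ and use
$\rho^\star_{\gamma,0}\le1$, after replacing $\gamma$ by $\min\{1,\beta/4\}$ if
$\Gamma/\beta+\iota\sqrt{\varrho\Gamma K}\le\iota\sqrt{\Gamma K}$. Without the replacement, the bound is the second
branch. With it, Lemma~\ref{lem:compare} applies and
$\iota K\gamma\varrho\le\iota\varrho\sqrt{\Gamma K}$, so the bound is the first branch. In either case we obtain
the smaller branch.
\end{proof}

\begin{corollary}[Minimax regret of linear MDPs]\label{cor:minimax}
Let $H\ge3$ and $d\ge28$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\varrho\in(0,1]$ and $K\ge H^3d^2/\varrho$. The minimax expected regret under $\bar\rho\le\varrho$ is
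$\widetilde\Theta(d\sqrt{H^3\varrho K})$, whether or not $\beta$-separability with $\beta\le H/2$ is also assumed.
The same holds under $\rho\le\rho_0$, with $\varrho=\min\{1,H\rho_0\}$.
\item Let $\varrho\in[0,1]$, $\beta\le\min\{1,H/256\}$ and $K\ge H^3d^2$. The minimax expected regret under
$\beta$-separability and $\rho^\star\le\varrho$ is
\[
\widetilde\Theta\Big(\min\Big\{H^3d^2/\beta+d\sqrt{H^3\varrho K},\ d\sqrt{H^3K}\Big\}\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:known} and Remark~\ref{rem:lin} with $\delta=1/(HK)$. The
hypotheses on $K$ and $\beta$ absorb the additive $\Gamma$. The lower bound in (a) is Theorem~\ref{thm:lb}(i).
For (b), take the larger of the bounds in Theorem~\ref{thm:lb}(i) and (ii) if $\varrho K\ge Hd^2$. If
$\varrho K<Hd^2$, then $d\sqrt{H^3\varrho K}\le H^2d^2\le H^3d^2/\beta$, and (ii) alone suffices.
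\end{proof}

\section{Conclusion}
A pretrained value function lowers the leading regret term by the square root of the probability that an
episode meets one of its errors. When a bound on this probability is known for all policies, separability is
unnecessary. Separability allows the learner either to dispense with that knowledge or to require coverage
only for optimal policies, and each of these has a cost proportional to $1/\beta$.

\appendix
\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}\label{app:ub}
\subsection{Sets and Notation}
Fix $f_h^\circ\in\cG_h$ within $\kappa$ of $Q_h^\star$, with $f^\circ_{H+1}=0$. Episode $k$ is \emph{valid} if
$f_h^\circ\in\cC_h^k$ for all $h$. Validity is determined before the episode begins. We write $\E_k$ and $\Pr_k$ for
expectation and probability given the earlier episodes.

In a valid episode, let $\hat V_h^k=\max_a\hat Q_h^k$, $\check V_h^k=\max_a\check Q_h^k$ and
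$W_h^k=\hat V_h^k-\check V_h^k$. All three are zero at stage $H+1$. Define
\begin{gather*}
\omega_h^k(z)=\kappa+\max_{(f,f')\in\cP_h^k}|f-\cT_hV_{f'}|(z),\\
\sigma_{k,h}^2=2H+\big[2\mathbb V_hV^\star_{h+1}+2P_h(W_{h+1}^k)^2+H\omega_h^k\big](z_h^k),\\
B^k=\sum_{h=1}^H\omega_h^k(z_h^k),\qquad U^k=\sum_{h=1}^H\frac{\omega_h^k(z_h^k)^2}{\sigma_{k,h}^2}.
\end{gather*}
Set $U^k=0$ in an invalid episode. We have $\mathbb V_hV^\star_{h+1}\le H^2/4$, $W^k_{h+1}\le H$ and
$\omega_h^k\le2H$. Hence $2H\le\sigma^2_{k,h}\le7H^2$ and $U^k\le2H$.

Within a fixed valid episode we drop the index $k$ and put $Y_h=\gap_h(z_h)$. The stage $T$ is a stopping time for
$(\cH_h)$. We partition the event $\{T\le H\}$ into three events:
\begin{itemize}[noitemsep]
\item $\Ew$: $w_T(z_T)>\gamma/2$;
\item $\Er$: $w_T(z_T)\le\gamma/2$ and $z_T$ is unmatched;
\item $\Eb$: $w_T(z_T)\le\gamma/2$ and $z_T$ is matched, so that $\sum_{h<T}X_h>7\iota\gamma$.
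\end{itemize}
Finally, let
\[
\ell=\E\min\Big\{\gamma,\sum_{h<T}Y_h\Big\},\qquad \Psi=\E(B-\gamma/8)_+,\qquad
\Lambda=\E\big[V_T^\star(s_T)-\hat Q_T(z_T)+B;\ \Er\big].
\]

\subsection{Proof Sketch}
The quantity $B$ bounds the total Bellman error along an episode. The statistical part of the proof shows that
$\sum_k\E_k(B^k-\eta)_+\lesssim\Gamma/\eta$. A separate argument, confined to one episode, bounds the regret of that
episode by $O(\iota\ell+\Psi+1/K)+\Lambda$. The cap $\gamma$ in the definition of $\ell$ is what the witness budget
provides. Neither part assumes anything about the reference, which enters only through $\ell$ and $\Lambda$.

\subsection{High Probability Events}
For $f'\in\cG_{h+1}$, both $V_{f'}$ and $V_{f'}^2/H$ take values in $[0,H-h]$. By Assumption~\ref{asm:bc}, we can fix
$g(f')=(g_0,g_1,g_2)\in\cG_h^3$ whose entries are within $\kappa$ of $r_h$, $\cT_hV_{f'}$ and $\cT_h(V_{f'}^2/H)$.
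Then
\begin{equation}\label{eq:proxy}
\big|H(g_2-g_0)-(g_1-g_0)^2-\mathbb V_hV_{f'}\big|\le2H\kappa+4H\kappa=6/K\le1 .
\end{equation}

\begin{lemma}\label{lem:conf}
With probability at least $1-2\delta/3$, all episodes are valid and, for all $k$, $h$ and $(f,f')\in\cP_h^k$,
\[
\sum_{i<k}\frac{(f-\cT_hV_{f'})^2(z_h^i)}{S_{f,g(f')}(z_h^i)}\le100L .
\]
\end{lemma}

\begin{lemma}\label{lem:pot}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which all episodes are valid and
$\sum_k\E_kU^k\lesssim Hd_\cF L$.
\end{lemma}

\subsection{Supporting Lemmas}
The next three lemmas hold in every valid episode, for every reference, $\gamma\in(0,1]$ and $\lambda\in\{0,\gamma\}$.

\begin{lemma}[Optimism and widths]\label{lem:width}
Let $b_h=\E[B\mid\cH_h]$. For $h\le H$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $Q_h^\star$ and all $f\in\cC_h$ lie in $[\check Q_h,\hat Q_h]$. Hence $V_h^\star$ and $V_f$ lie in
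$[\check V_h,\hat V_h]$.
\item If $h\le T$, then $\hat V_h(s_h)\le\hat Q_h(z_h)+2\gamma$ and
$\max\{W_h(s_h),X_h\}\le w_h(z_h)+2\gamma$. If $h<T$, the last bound is at most $3\gamma$.
\item If $h\ge T$, then $w_h(z_h)\le2b_h$ and
$\E[\sum_{j\ge h}Y_j\mid\cH_h]\le V_h^\star(s_h)-\hat Q_h(z_h)+b_h$.
\item In all cases $W_h(s_h)\le3\gamma+2b_h$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Excess uncertainty]\label{lem:excess}
For $\eta\in(0,1]$, \ $\E(B-\eta)_+\le e^{-\iota}+14H^2\iota\,\E U/\eta$.
\end{lemma}

\begin{lemma}[Regret of one episode]\label{lem:episode}
$\E\sum_{h=1}^HY_h\le21\iota\ell+42\Psi+423e^{-\iota}+\Lambda$.
\end{lemma}

\subsection{Detailed Proof}
We work on $\mathcal E$. Since $Ke^{-\iota}\le1$, Lemmas~\ref{lem:pot} and~\ref{lem:excess} give
\begin{equation}\label{eq:sumexcess}
\sum_k\E_k(B^k-\eta)_+\lesssim\Gamma/\eta\qquad\text{for all }\eta\in(0,1].
\end{equation}
Let $A_k$ be events with $\Pr_k(A_k)\le q$. Then $\E_k[B^k;A_k]\le\eta q+\E_k(B^k-\eta)_+$. The choice
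$\eta=\min\{1,\sqrt{\Gamma/(qK)}\}$ yields
\begin{equation}\label{eq:rare}
\sum_k\E_k[B^k;A_k]\lesssim\sqrt{q\Gamma K}+\Gamma .
\end{equation}
By~\eqref{eq:pdl}, Lemma~\ref{lem:episode} and~\eqref{eq:sumexcess},
\begin{equation}\label{eq:master}
\Reg(K)\le O(\Gamma/\gamma)+\sum_k(21\iota\ell_k+\Lambda_k).
\end{equation}
We always have $\ell\le\gamma$ and $\Psi\le\E B$. Lemma~\ref{lem:width}(a),(b) gives
\begin{equation}\label{eq:Lambda}
\Lambda\le2\gamma\Pr(\Er)+\E[B;\Er]\le3\gamma\Pr(\Er)+\Psi .
\end{equation}
In Lemma~\ref{lem:episode}, we can bound $\sum_k\Psi_k$ either by~\eqref{eq:sumexcess} or by~\eqref{eq:rare} with
$q=1$. So for every reference,
\begin{equation}\label{eq:generic}
\Reg(K)\lesssim\iota\gamma K+\min\big\{\Gamma/\gamma,\ \sqrt{\Gamma K}+\Gamma\big\}.
\end{equation}
Finally, if $h<T$, then $z_h$ is matched and has width at most $\gamma$. Therefore
\begin{equation}\label{eq:accepted}
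\text{for $h<T$, the supplied reference is within $2\gamma$ of $Q_h^\star$ at $z_h$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat the supplied reference $\tilde Q_\rf$; the first statement is the case $\tau=0$. We begin by proving
\begin{equation}\label{eq:branch}
\Reg(K)\lesssim\Gamma/\gamma+\sqrt{\bar\rho\Gamma K}+\iota HK\tau .
\end{equation}
For $\tau\ge\gamma/2$, this follows from~\eqref{eq:generic}. Assume $\tau<\gamma/2$, and let
$\tilde\varepsilon_h=\tilde Q_{\rf,h}-Q_h^\star$. Where $\varepsilon_h=0$ we have $|\tilde\varepsilon_h|\le\tau$.
Elsewhere $|\tilde\varepsilon_h|\ge\beta-\tau>2\gamma$.

At an unmatched pair, $I_h=\hat Q_h\ge Q_h^\star$. At a matched pair,
$\tilde\varepsilon_h\ge\hat Q_h-\gamma-Q_h^\star\ge-\gamma$, and therefore $\tilde\varepsilon_h\ge-\tau$. So
$I_h\ge Q_h^\star-\tau$ everywhere, and $I_h(z_h)\ge V_h^\star(s_h)-\tau$ for $h\le\min\{T,H\}$.

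For $h<T$, \eqref{eq:accepted} forces $|\tilde\varepsilon_h(z_h)|\le\tau$. Thus
$Q_h^\star(z_h)\ge I_h(z_h)-\tau\ge V_h^\star(s_h)-2\tau$, which gives $\ell\le2H\tau$.

On $\Er$ we have $\hat Q_T(z_T)=I_T(z_T)\ge V_T^\star(s_T)-\tau$, so $\Lambda\le\tau+\E[B;\Er]$. On $\Er$ we also have
$|\tilde\varepsilon_T(z_T)|>\gamma-w_T(z_T)\ge\gamma/2>\tau$, so $\varepsilon_T(z_T)\ne0$. Hence
$\Pr(\Er)\le\bar\rho$. Now~\eqref{eq:master} and~\eqref{eq:rare} prove~\eqref{eq:branch}.

Since $\Gamma/\gamma\le4\Gamma/\beta+\Gamma$, this is the first branch of the theorem. The second branch follows
from~\eqref{eq:branch} if $\gamma\ge\sqrt{\Gamma/(\iota K)}$, and from~\eqref{eq:generic} otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $\tau\ge\gamma/2$, use~\eqref{eq:generic}. Assume $\tau<\gamma/2$. Consider a stage $h\le\min\{T,H\}$ at which $s_h$ is
$(\gamma,\tau)$-reliable, and let $z^\star=(s_h,a^\star)$ be as in Definition~\ref{def:reliable}(a). Then
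$\hat Q_h(z^\star)\ge Q_{\rf,h}(z^\star)-\tau$. So either $z^\star$ is matched or
$\hat Q_h(z^\star)>Q_{\rf,h}(z^\star)+\gamma$. In both cases
\begin{equation}\label{eq:indexlow}
I_h(z_h)\ge I_h(z^\star)\ge Q_{\rf,h}(z^\star)\ge V_h^\star(s_h)-\tau .
\end{equation}
This has two consequences.
\begin{itemize}[leftmargin=*]
\item If $h<T$, then~\eqref{eq:accepted} and Definition~\ref{def:reliable}(b) give $\varepsilon_h(z_h)\le\tau$. As
$I_h(z_h)=Q_{\rf,h}(z_h)$, we get $Y_h\le2\tau$.
\item If $z_h$ is unmatched, then~\eqref{eq:indexlow} reads $\hat Q_h(z_h)\ge V_h^\star(s_h)+\gamma-\tau$. Hence
$w_h(z_h)\ge\gamma-\tau>\gamma/2$.
\end{itemize}
Let $A$ be the event that $s_h$ is unreliable for some $h\le\min\{T,H\}$. The two consequences give
$\ell\le2H\tau+\gamma\Pr(A)$ and $\Er\subseteq A$.

Consider the policy that copies the algorithm while $h<T$ and no unreliable state has been reached, and acts optimally
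from then on. All its actions have gap at most $2\tau$, and it reaches an unreliable state with probability at least
$\Pr(A)$. Hence $\Pr(A)\le\rho^\star_{\gamma,\tau}$. Substitute these bounds and~\eqref{eq:Lambda}
into~\eqref{eq:master}, and bound $\sum_k\Psi_k$ by~\eqref{eq:sumexcess}. The event $\mathcal E$ does not depend on
$\tau$, so the result holds for all $\tau$ at once.
\end{proof}

\subsection{Detailed Proof of Supporting Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Fix $h,f,f',g$, and write the $i$th summand of~\eqref{eq:test} as $\log(1+x_i)$. Since $|\psi_{f,g}|\le1/(12H)$, we have
$|x_i|\le1/12$. In this proof, expectations are conditional on the history up to $z_h^i$, and functions are evaluated
at $z_h^i$.

\emph{Validity.} For $(f,f')=(f_h^\circ,f_{h+1}^\circ)$ we have $|f-\cT_hV_{f'}|\le2\kappa$, so $\E x_i\le\kappa$. Thus
$\prod_{i\le t}(1+x_i)e^{-\kappa}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least
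$1-\delta/(3HN^3)$ we have $\sum_{i\le t}\log(1+x_i)\le K\kappa+L-1\le L$ for all $t\le K$. Take a union bound over
$h$ and $g$. Backward induction on $h$ then shows that all episodes are valid, except with probability $\delta/3$.

\emph{Accuracy.} Now take any $(f,f')$ and $g=g(f')$. Write $S=S_{f,g}$, $\psi=\psi_{f,g}$, $u=f-g_1$ and
$\xi=f-\cT_hV_{f'}$. Then $|u-\xi|\le\kappa$ and $|\xi|\le H$. The reward has variance at most $1/4$,
so~\eqref{eq:proxy} gives
\[
\E x_i=\psi\xi\ge\frac{u^2}{12S}-\kappa,\qquad
\E x_i^2\le\psi^2\Big(H|\xi|+\frac12+2\mathbb V_hV_{f'}\Big)\le3\psi^2S=\frac{u^2}{48S}.
\]
For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Therefore $\E(1+x_i)^{-1}\le\exp(\kappa-u^2/(24S))$. Apply Ville's
inequality and a union bound over the at most $HN^2$ triples $(h,f,f')$. Except with probability $\delta/3$, for all $k$,
\[
\sum_{i<k}\frac{u^2}{24S}(z_h^i)\le\sum_{i<k}\log(1+x_i)+L .
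\]
For a passing pair, the right side is at most $2L$. Since $\xi^2\le2u^2+2\kappa^2$, the sum in the lemma is at most
$96L+2K\kappa^2\le100L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Part (a) follows from validity and the definitions.

For (b), \eqref{eq:index} gives $|I_h-\hat Q_h|\le\gamma$, and $a_h$ maximizes $I_h(s_h,\cdot)$. This proves the first
inequality. By (a), both $W_h(s_h)$ and $X_h$ are at most
$\hat V_h(s_h)-\check Q_h(z_h)\le w_h(z_h)+2\gamma$. Before stage $T$ the width is at most $\gamma$.

For (c), every $f\in\cC_j$ has a partner $f'\in\cC_{j+1}$ with $(f,f')\in\cP_j$, and
$\check V_{j+1}\le V_{f'}\le\hat V_{j+1}$. Hence, pointwise,
\[
\hat Q_j\le\cT_j\hat V_{j+1}+\omega_j,\qquad \check Q_j\ge\cT_j\check V_{j+1}-\omega_j .
\]
For $j>T$ the action maximizes $\hat Q_j$, so $\hat V_j(s_j)=\hat Q_j(z_j)$ and $W_j(s_j)\le w_j(z_j)$. Read
$\hat Q_{H+1}$ and $w_{H+1}$ as zero. Then for $j\ge T$,
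\begin{align*}
w_j(z_j)&\le2\omega_j(z_j)+\E[w_{j+1}(z_{j+1})\mid\cH_j],\\
\hat Q_j(z_j)&\le\omega_j(z_j)+\E[R_j+\hat Q_{j+1}(z_{j+1})\mid\cH_j].
\end{align*}
Iterating from $j=h$ and using~\eqref{eq:pdl} proves (c).

Part (d) follows from (b) if $h<T$, from (b) and (c) if $h=T$, and from $W_h(s_h)\le w_h(z_h)$ and (c) if $h>T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Work on the event of Lemma~\ref{lem:conf} and fix $h$. For each $k$, let $(f,f')\in\cP_h^k$ attain the maximum in
$\omega_h^k(z_h^k)$. Put $\xi_k=f-\cT_hV_{f'}$, which is a difference of two members of $\cF_h$.

For $i\le k$, the pair also belongs to $\cP_h^i$. So $|V_{f'}-V_{h+1}^\star|\le W_{h+1}^i$, and $|f-g_1|\le\omega_h^i$
for the entry $g_1$ of $g(f')$. Moreover
$\mathbb V_hV_{f'}\le2\mathbb V_hV^\star_{h+1}+2P_h(V_{f'}-V^\star_{h+1})^2$. With~\eqref{eq:proxy}, these give
$S_{f,g(f')}(z_h^i)\le\sigma_{i,h}^2$. We also have $\xi_k(z_h^k)^2\le H\omega_h^k(z_h^k)\le\sigma_{k,h}^2$.
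Lemma~\ref{lem:conf} therefore yields
\begin{equation}\label{eq:weighted}
\sum_{i\le k}\xi_k(z_h^i)^2/\sigma_{i,h}^2\le101L .
\end{equation}

Form a sequence by listing $z_h^1,\dots,z_h^K$ in order, with $z_h^k$ repeated $n_k=\lceil H^2/\sigma_{k,h}^2\rceil$ times.
Since $2H\le\sigma_{k,h}^2\le7H^2$, we have $n_k\le H$ and $n_k\le8H^2/\sigma_{k,h}^2$. The sequence thus has length at
most $HK$. In Definition~\ref{def:dim}, use the difference $\xi_k$ at each copy of $z_h^k$. By~\eqref{eq:weighted}, the
denominator is at most $H^2+8H^2\cdot101L\le809H^2L$. Hence
\[
\dim_{HK}(\cF_h)\ge\sum_k\frac{n_k\,\xi_k(z_h^k)^2}{809H^2L}\ge\frac1{809L}\sum_k\frac{\xi_k(z_h^k)^2}{\sigma_{k,h}^2}.
\]
Use $\omega_h^k(z_h^k)^2\le2\xi_k(z_h^k)^2+2\kappa^2$ and sum over $h$ to get $\sum_kU^k\lesssim Hd_\cF L$.

Finally, $0\le U^k\le2H$ on every history. By Lemma~\ref{lem:mart}(b),
$\sum_k\E_kU^k\le2\sum_kU^k+4H\log(3/\delta)$, except with probability $\delta/3$. Let $\mathcal E$ be the intersection of
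the two events.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
Put $v_h=[\mathbb V_hV_{h+1}^\star](z_h)$ and $\Phi_h=2H^2-(H-V_h^\star(s_h))^2\in[H^2,2H^2]$. Since
$[P_hV^\star_{h+1}](z_h)\le V_h^\star(s_h)\le H$,
\[
\E[\Phi_{h+1}\mid\cH_h]\le\Phi_h-v_h\le\Phi_he^{-v_h/(2H^2)} .
\]
Iterating gives $\E\exp(\sum_hv_h/(2H^2))\le2$. As $y_+\le e^y$, it follows that
$\E(\sum_hv_h-2H^2\iota)_+\le4H^2e^{-\iota}$.

By Lemma~\ref{lem:width}(d) and $\gamma\le1$, we have $W_h(s_h)^2\le18+8b_h^2$. Jensen's inequality then gives
$\E(W_h(s_h)^2-18)_+\le8\E B^2$.

Let $\Sigma=\sum_h\sigma_h^2$. Using $HB\le H^2+B^2$, we obtain $\Sigma\le43H^2\iota+\Xi$, where
\[
\Xi=2\Big(\sum_hv_h-2H^2\iota\Big)_++2\sum_h\big[P_h(W_{h+1}^2-18)_+\big](z_h)+B^2 .
\]
Cauchy--Schwarz gives $B^2\le\Sigma U\le7H^3U$. Therefore
\[
\E\Xi\le8H^2e^{-\iota}+17H\,\E B^2\le8H^2e^{-\iota}+119H^4\,\E U .
\]
By the AM--GM inequality,
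\[
B\le\sqrt{\Sigma U}\le\frac{\eta\Sigma}{43H^2\iota}+\frac{43H^2\iota U}{4\eta}
\le\eta+\frac{\eta\,\Xi}{43H^2\iota}+\frac{11H^2\iota U}{\eta}.
\]
Hence $\E(B-\eta)_+\le\eta e^{-\iota}+3\eta H^2\E U+11H^2\iota\,\E U/\eta$. The claim follows from $\eta\le1\le\iota$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:episode}]
We repeatedly use that $\E[B;A]\le\frac\gamma8\Pr(A)+\Psi$ for every event $A$.

\emph{Step 1: wide intervals.} The event $\Ew$ belongs to $\cH_T$, and on it
$\gamma/2<w_T(z_T)\le2b_T$ by Lemma~\ref{lem:width}(c). So
$\frac\gamma4\Pr(\Ew)\le\E[B;\Ew]\le\frac\gamma8\Pr(\Ew)+\Psi$. This gives
\begin{equation}\label{eq:wide}
\gamma\Pr(\Ew)\le8\Psi,\qquad \E[B;\Ew]\le2\Psi,\qquad \E[w_T(z_T);\Ew]\le4\Psi .
\end{equation}

\emph{Step 2: the witness.} Let $\Delta_h=V_{f_h}(s_h)-V_h^\star(s_h)$, so that $\Delta_{H+1}=0$. Let
$e_h=(f_h-\cT_hV_{f_{h+1}})(z_h)$, so that $|e_h|\le\omega_h(z_h)$. Subtracting the Bellman equation for $Q^\star_h$
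gives, for $h<T$,
\begin{equation}\label{eq:drift}
\E[\Delta_{h+1}\mid\cH_h]=f_h(z_h)-e_h-Q_h^\star(z_h)=\Delta_h-X_h+Y_h-e_h .
\end{equation}
By Lemma~\ref{lem:width}(a),(b), we have $|\Delta_h|\le3\gamma$ and $0\le X_h\le3\gamma$ for $h<T$. If $T\le H$, then
$|\Delta_T|\le w_T(z_T)+2\gamma$. So $(|\Delta_T|-3\gamma)_+$ vanishes outside $\Ew$ and is at most $w_T(z_T)$ on $\Ew$.
If $T\ge2$, the budget was not exceeded when it was tested at stage $T-1$. Thus
\begin{equation}\label{eq:overshoot}
\E(|\Delta_T|-3\gamma)_+\le4\Psi,\qquad \sum_{h<T}X_h\le(7\iota+3)\gamma .
\end{equation}

\emph{Step 3: the loss before $T$.} Let $\nu$ be the first $h<T$ with $\sum_{j\le h}Y_j>\gamma$, and let $\nu=T$ if there
is none. Then $\E\sum_{h<\nu}Y_h\le\ell$ and $\gamma\Pr(\nu<T)\le\ell$. The event $\{\nu\le h<T\}$ belongs to $\cH_h$.
Summing~\eqref{eq:drift} over these stages and using~\eqref{eq:overshoot},
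\begin{align*}
\E\sum_{\nu\le h<T}Y_h&=\E\Big[\Delta_T-\Delta_\nu+\sum_{\nu\le h<T}(X_h+e_h);\ \nu<T\Big]\\
&\le(7\iota+9)\gamma\Pr(\nu<T)+4\Psi+\E[B;\nu<T]\le(7\iota+10)\ell+5\Psi .
\end{align*}
Therefore
\begin{equation}\label{eq:prefix}
\E\sum_{h<T}Y_h\le(7\iota+11)\ell+5\Psi .
\end{equation}

\emph{Step 4: exceeding the budget.} Let $\bar\Delta_h$ be $\Delta_h$ clipped to $[-3\gamma,3\gamma]$, and let
$M_h=4\gamma+\bar\Delta_h\in[\gamma,7\gamma]$. Put
\[
\zeta_h=\E[(|\Delta_{h+1}|-3\gamma)_+\mid\cH_h],\qquad Z_h=Y_h+\omega_h(z_h)+\zeta_h\ge0 .
\]
For $h<T$ we have $\bar\Delta_h=\Delta_h$. So~\eqref{eq:drift} and $1+y\le e^y$ give
\[
\E[M_{h+1}\mid\cH_h]\le M_h-X_h+Z_h\le M_h\exp\Big(-\frac{X_h}{7\gamma}+\frac{Z_h}{\gamma}\Big).
\]
Optional stopping at $T$ yields $\E\exp\big(\sum_{h<T}(X_h/(7\gamma)-Z_h/\gamma)\big)\le7$. By Markov's inequality,
\[
\Pr\Big(\Eb\cap\Big\{\sum_{h<T}Z_h\le3\gamma\Big\}\Big)\le7e^{3-\iota}\le141e^{-\iota}.
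\]
If instead $\sum_{h<T}Z_h>3\gamma$, then one of $\sum_{h<T}Y_h$, $B$ and $\sum_{h<T}\zeta_h$ exceeds $\gamma$. These three
events have probability at most $\ell/\gamma$, $8\Psi/(7\gamma)$ and $4\Psi/\gamma$. For the third, note that clipping is
inactive before $T$, so $\E\sum_{h<T}\zeta_h\le\E(|\Delta_T|-3\gamma)_+\le4\Psi$. Altogether,
\begin{equation}\label{eq:budget}
\gamma\Pr(\Eb)\le\ell+6\Psi+141e^{-\iota}.
\end{equation}

\emph{Step 5: the loss from $T$ on.} By Lemma~\ref{lem:width}(c),
\[
\E\sum_{h\ge T}Y_h\le\E\big[V_T^\star(s_T)-\hat Q_T(z_T)+B;\ T\le H\big].
\]
The integrand is at most $2\gamma+B$ by Lemma~\ref{lem:width}(a),(b). The event $\Ew$ contributes at most $18\Psi$,
by~\eqref{eq:wide}. The event $\Eb$ contributes at most $3\gamma\Pr(\Eb)+\Psi\le3\ell+19\Psi+423e^{-\iota}$,
by~\eqref{eq:budget}. The event $\Er$ contributes $\Lambda$. Add~\eqref{eq:prefix} and use $7\iota+14\le21\iota$.
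\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
\subsection{Construction}
Let $J=\lfloor H/2\rfloor\ge H/3$ and $G=H-J-1\in[H/4,H/2]$. As in~\cite{Domingues}, we use a waiting state and two
absorbing states. The states are $x$ (initial), $y$, $s_+$ and $s_-$, and the last two are absorbing. The reward is $1$ at
$s_+$ in stages $h\ge J+2$ and $0$ otherwise. Reaching $s_+$ by stage $J+2$ is therefore worth exactly $G$.

Let $m=d-4\ge24$. The action set $\mathcal A$ is a maximal subset of $\{\pm1\}^m$ with pairwise inner products at most
$m/2$. By maximality, every point of the cube has inner product above $m/2$ with some member of $\mathcal A$. By Hoeffding's
inequality, each member accounts for at most a fraction $e^{-m/8}$ of the cube. Hence $\log|\mathcal A|\ge m/8$.

Fix $p\in(0,1/H]$, $\epsilon\in(0,1/32]$ and $\theta_2,\dots,\theta_{J+1}\in\mathcal A$. Set $\theta_h=0$ at the other
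stages. At stages $h\le J$, every action moves $x$ to $y$ with probability $p$. In all other cases $x$ stays at $x$.
From $y$, the next state is $s_+$ or $s_-$, with
\[
P_h(s_+\mid y,a)=\frac12+\frac{\epsilon\langle a,\theta_h\rangle}{m}.
\]
Give $x,s_+,s_-$ the first three coordinate vectors as features, and let $\phi(y,a)=(0,0,0,1,a/\sqrt m)/\sqrt2$. For
$\|V\|_\infty\le1$, the function $P_hV$ is linear in $\phi$, and its coefficient vector has squared norm at most
$3+2+8\epsilon^2\le d$. So this is a $d$-dimensional linear MDP.

Call the stages $2,\dots,J+1$ \emph{critical}. At a critical stage, every policy is at $y$ with probability
$p(1-p)^{h-2}\in[p/2,p]$. There, $\theta_h$ is the optimal action, it has value $G(\frac12+\epsilon)$, and every other
action has gap at least $G\epsilon/2$. The optimal value does not depend on $\theta_h$. Consequently $Q^\star$ does not depend
on the parameters, except at $y$ in critical stages. We set $Q_\rf=Q^\star$ at all other entries.

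\subsection{Supporting Lemma}
\begin{lemma}\label{lem:code}
Let $\theta_2,\dots,\theta_{J+1}$ be independent and uniform on $\mathcal A$. Every algorithm whose input does not depend on
them has expected regret at least
\[
\frac{H^2}{96}\min\Big\{Kp\epsilon,\ \frac{m^2}{2^{15}\epsilon}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $K_0=\min\{K,\lceil2^{-15}m^2/(p\epsilon^2)\rceil\}$. Fix $k\le K_0$, a critical stage $h$, and the parameters of the
other stages. Let $\mathbb P_\theta$ be the law of the learner's random seed and first $k-1$ episodes when
$\theta_h=\theta$. This law is also defined for parameters $u\in\{\pm8\}^m$. For all these parameters, the transition
probabilities from $y$ lie in $[1/4,3/4]$.

We bound the mutual information by comparison with a mixture, as in the resolvability method~\cite{Barron}. Let $\mu$ be
uniform on $\{\pm8\}^m$, and let $\bar{\mathbb P}=\E_{u\sim\mu}\mathbb P_u$. Let $\mu_\theta$ be the product law under which
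$u_j=8\theta_j$ with probability $9/16$ and $u_j=-8\theta_j$ otherwise. Then $u_j$ has mean $\theta_j$ and variance $63$.
By Lemma~\ref{lem:info}(a), $\KL(\mu_\theta\|\mu)\le m/64$.

Compare the joint laws $\mu_\theta(du)\,\mathbb P_\theta$ and $\mu(du)\,\mathbb P_u$. Data processing and the chain rule give
\[
\KL(\mathbb P_\theta\|\bar{\mathbb P})\le\KL(\mu_\theta\|\mu)+\E_{u\sim\mu_\theta}\KL(\mathbb P_\theta\|\mathbb P_u).
\]
By the chain rule and Lemma~\ref{lem:info}(a),
\[
\KL(\mathbb P_\theta\|\mathbb P_u)\le\frac{16\epsilon^2}{3m^2}\,
\E_{\mathbb P_\theta}\sum_{i<k}\ind\{s_h^i=y\}\langle a_h^i,\theta-u\rangle^2 .
\]
The law $\mathbb P_\theta$ does not involve $u$, and $\E_{u\sim\mu_\theta}\langle a,\theta-u\rangle^2=63m$ for each action
$a$. Since $(k-1)p\epsilon^2\le2^{-15}m^2$,
\[
\KL(\mathbb P_\theta\|\bar{\mathbb P})\le\frac m{64}+\frac{336(k-1)p\epsilon^2}{m}\le\frac m{32}.
\]

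The event $\{s_h^k=y\}$ is independent of the parameters, the seed and the earlier episodes. On this event, $a_h^k$ is a
function of the seed and the earlier episodes, because the states so far are $x,\dots,x,y$ and all rewards are zero. Fano's
inequality gives
\[
\Pr(a_h^k\ne\theta_h\mid s_h^k=y)\ge1-\frac{m/32+\log2}{m/8}\ge\frac12 .
\]
By~\eqref{eq:pdl}, the expected regret is at least
$K_0J\cdot\frac p2\cdot\frac12\cdot\frac{G\epsilon}2\ge H^2K_0p\epsilon/96$.
\end{proof}

\subsection{Detailed Proof}
\begin{proof}[Proof of (i)]
Take $p=\varrho/H$ and $\epsilon=m/(32\sqrt{pK})$. The hypothesis on $K$ gives $\epsilon\le1/32$. At critical stages set
$Q_{\rf,h}(y,\cdot)=H$. Each nonzero error is at least $H-G\ge H/2$. Also $\rho\le p$ and $\bar\rho\le Jp\le\varrho$.
Lemma~\ref{lem:code} gives expected regret $\gtrsim H^2m\sqrt{pK}\gtrsim d\sqrt{H^3\varrho K}$.
\end{proof}

\begin{proof}[Proof of (ii)]
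Take $p=1/H$ and $\epsilon=\max\{2\beta/G,\ m\sqrt{H/K}/32\}$. The hypotheses give $\epsilon\le1/32$. At critical stages
set $Q_{\rf,h}(y,\cdot)=G(\frac12+\epsilon)$. The error there equals the action gap. It is therefore zero at the optimal
action and at least $G\epsilon/2\ge\beta$ at the others. So the reference is $\beta$-separable and $\rho^\star=0$. Since
$Kp\epsilon^2\ge2^{-10}m^2$, Lemma~\ref{lem:code} gives expected regret
$\gtrsim H^2m^2/\epsilon\gtrsim\min\{H^3d^2/\beta,\ d\sqrt{H^3K}\}$.
\end{proof}

\begin{proof}[Proof of (iii)]
Keep $J$, $G$, the states $x,s_+,s_-$ and the rewards. Now let $m=d-3$, $\mathcal A=\{0,1,\dots,m\}$ and
$\epsilon=\beta/G\le1/8$. In $M_0$, the transitions from $x$ are as follows.
\begin{itemize}[leftmargin=*,noitemsep]
\item At stages $h\le J$, action $0$ stays at $x$. Each other action leads to $s_+$ or $s_-$ with probability $1/2$.
\item At stage $J+1$, every action leads to $s_+$ with probability $\frac12+\epsilon$ and to $s_-$ otherwise.
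\item At later stages, $x$ is absorbing.
\end{itemize}
For $h\le J$ and $1\le j\le m$, obtain $M_{h,j}$ by raising $P_h(s_+\mid x,j)$ to $\frac12+2\epsilon$. Indicator features
for $s_+$, $s_-$ and the $m+1$ pairs $(x,a)$ make all these MDPs linear in dimension $d$.

Let $Q_\rf$ be the optimal $Q$-function of $M_0$. In $M_{h,j}$, its error is $-2\beta$ at $(x,j)$ in stage $h$, is $-\beta$ at
$(x,0)$ in earlier stages, and is zero elsewhere. So it is $\beta$-separable in every member.

Let $n_{h,j}$ count the episodes that play $(x,j)$ at stage $h$. Choose $(h,j)$ to minimize $\E_{M_0}n_{h,j}$, and call the
minimum $\bar n$. An episode contributes to at most one count, so $\bar n\le K/(Jm)\le K/4$. Each counted play has gap $\beta$
in $M_0$, so the expected regret on $M_0$ is at least $\beta Jm\bar n$.

If $\bar n\ge1/(176\epsilon^2)$, this regret is at least $JmG^2/(176\beta)\gtrsim H^3d/\beta$. Otherwise, by
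Lemma~\ref{lem:info}(a), the relative entropy of the interaction under $M_0$ with respect to that under $M_{h,j}$ is at most
$22\epsilon^2\bar n\le1/8$. Pinsker's inequality then gives $\E_{M_{h,j}}n_{h,j}\le\bar n+K/4\le K/2$. In $M_{h,j}$, every
episode not counted by $n_{h,j}$ contains an action with gap at least $\beta$. So the expected regret on $M_{h,j}$ is at least
$\beta K/2$.
\end{proof}

\section{Technical Lemmas}
The following facts are standard.

\begin{lemma}\label{lem:mart}
Let $\delta'\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Ville's inequality.) A nonnegative supermartingale started at $1$ ever exceeds $1/\delta'$ with probability at most
$\delta'$.
\item Let $x_1,\dots,x_K\in[0,b]$ be adapted, with conditional means $\bar x_k$. With probability at least $1-\delta'$,
$\sum_k\bar x_k\le2\sum_kx_k+2b\log(1/\delta')$.
\end{enumerate}
\end{lemma}
Part (b) follows by applying (a) to $\exp(\sum_{k\le t}(\bar x_k/2-x_k)/b)$. This is a supermartingale because
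$e^{-y}\le1-y/2$ on $[0,1]$.

\begin{lemma}\label{lem:info}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\KL(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.
\item (Pinsker's inequality.) $\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{\KL(\mathbb P\|\mathbb Q)/2}$.
\item (Fano's inequality.) Let $\theta$ be uniform on a set of size $n\ge2$, and let the data have law $\mathbb P_\theta$. For
every law $\bar{\mathbb P}$, every estimator of $\theta$ errs with probability at least
$1-(\max_\theta\KL(\mathbb P_\theta\|\bar{\mathbb P})+\log2)/\log n$.
\end{enumerate}
\end{lemma}

\section{Limitations}
The results are statistical. Algorithm~\ref{alg} needs no bonus oracle, but it maintains up to $HN^5$ test statistics, which
is exponential in $d$ for linear classes. Unlike the policies in~\cite{LZ}, its policies keep one bit and one running sum
within an episode.

The matching lower bounds are for linear MDPs in the ranges of Corollary~\ref{cor:minimax}. We do not show that the additive
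term $\Gamma$ is necessary. When the coverage is unknown, Theorem~\ref{thm:lb}(iii) matches the dependence of the
$1/\beta$ term in Theorem~\ref{thm:main} on $H$ and $\beta$, but it leaves a factor $d$ open.

\end{document}
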